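# Differential Privacy at Optimal Accuracy with Logarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of random bits that a differentially private algorithm needs, a measure introduced by Canonne, Su and Vadhan (2025). For $d$ counting queries, all previous mechanisms trade randomness against accuracy. Those with optimal error use $\Omega(d)$ bits, and those with $O(\log d)$ bits have about $d$ times the optimal error.

We show that this trade-off is not inherent. We give a polynomial-time $\varepsilon$-private mechanism with the optimal error $O(d/\varepsilon)$ that uses $O(\log d)$ bits in expectation. Given a precomputed table it uses $(1+o(1))\log_2 d$ bits, which matches the known lower bound for small $\varepsilon$. For $(\varepsilon,\delta)$-privacy in the usual range of $\delta$, we show that $\Theta(\log(d/\delta))$ bits are necessary and sufficient for the optimal error.

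The last upper bound comes from a general, information-theoretic transformation. Every private algorithm with $N$ possible inputs can be replaced by one that uses about $\log\log N+\log(1/\delta)+O(1/\gamma)$ bits. The new algorithm has nearly the same utility on every input, its $\varepsilon$ is larger by a factor $1+\gamma$, and its $\delta$ is larger by a constant factor. The middle term disappears when $\delta=0$. In particular, private learning needs a number of random bits that is only logarithmic in the size of the training set and in $1/\delta$, whatever the size of the model. We prove that each of the three terms is necessary.

## 1 Introduction

Differentially private algorithms (Dwork et al., 2006) must be randomized, and those in use consume a great deal of randomness. Garfinkel and Leclerc (2020) estimated that protecting the 2020 U.S. Census would take 90 terabytes of random bits. Private stochastic gradient descent (Abadi et al., 2016) draws a Gaussian for every parameter at every step. A pseudorandom generator can supply these bits, but in general the guarantee then holds only against computationally bounded observers (Mironov et al., 2009).

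Canonne, Su and Vadhan (2025) asked how much randomness privacy actually requires. Their test case is the release of $d$ counting queries. Equivalently, the task is to estimate the sum of $n$ vectors in $\{0,1\}^d$ in the $\ell_\infty$ norm, a basic step in private statistics and learning. The optimal error is $\Theta(d/\varepsilon)$ under $\varepsilon$-privacy. Under $(\varepsilon,\delta)$-privacy it is $\Theta(\sqrt{d\log(1/\delta)}/\varepsilon)$ in the usual range of $\delta$ (Hardt and Talwar, 2010; Steinke and Ullman, 2016; Dagan and Kur, 2022). The mechanisms that attain these rates add noise to every coordinate, and so use $\Omega(d)$ bits.

Canonne et al. saved randomness by rounding the noisy answer so coarsely that only a few outcomes remain likely. For $1\le m\le d$, their mechanisms use about $m$ bits, up to logarithmic factors, and have error

$$
\widetilde O\!\left(\frac dm\cdot\frac d\varepsilon\right)\ \text{ under pure privacy},\qquad
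\widetilde O\!\left(\frac dm\cdot\frac{\sqrt d}\varepsilon\right)\ \text{ under approximate privacy}. \tag{1}
$$

At one extreme, $\log_2 d+O(1)$ bits give pure privacy with error $\widetilde O(d^2/\varepsilon)$. They also proved that nontrivial accuracy with high probability requires $\log_2 d-O(1)$ bits when $\varepsilon,\delta\le 1/\mathrm{poly}(d)$. Ghentiyala (2025) obtained nearly the same trade-off in polynomial time.

In (1), saving a factor in randomness costs the same factor in error. These works leave two questions open. Can a mechanism have optimal error and logarithmic randomness at once? And do such savings extend from counting queries to arbitrary private algorithms, such as learners, without more data? We answer both in the affirmative.

### 1.1 Our Contributions

We first give an efficient mechanism for counting queries under pure privacy. We then give a transformation that applies to any private algorithm on a finite input space, and lower bounds showing that its main terms cannot be removed. The ideas are summarized below.

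#### 1.1.1 Pure Privacy for Counting Queries

We cut space into cubes of side $\Theta(d/\varepsilon)$ with a randomly shifted grid, and release the center of one cube. The cube is chosen with probability that decays exponentially in its $\ell_\infty$ distance from the true answer.

**Privacy holds for every shift.** One record changes the distance to every cube by at most one. So the privacy budget is not divided among the coordinates.

**Few cubes are likely for a typical shift.** Only a small multiple of $t$ grid walls pass within distance $t/\varepsilon$ of the true answer, and each wall at most doubles the number of cubes within that distance. The weights decay faster than this number grows. Hence the choice of cube has constant entropy on average. Four-wise independent shifts suffice for this argument.

**Theorem 1.1** (Informal; see Theorem 3.2). *There is a polynomial-time $\varepsilon$-private mechanism for $d$ counting queries with error $O(d/\varepsilon)$ that uses $4\log_2 d+O(1)$ random bits in expectation. Given a table of polynomial size that depends only on $d$, it uses $\log_2 d+\log_2\log_2 d+O(1)$ bits.*

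This improves the error at logarithmic randomness by a factor of $d$, to the optimum. By composition, it also improves the polynomial-time trade-off for approximate privacy from $\widetilde O(d^{3/2}/(\varepsilon m))$ to $\widetilde O(d/(\varepsilon\sqrt m))$ (Corollary 3.6).

#### 1.1.2 A General Framework for Derandomizing a Private Algorithm

The usual way to save randomness is to keep a small random subset of an algorithm's seeds (Newman, 1991). This can destroy privacy, because neighboring inputs may then have disjoint sets of possible outputs.

We instead fix one list of candidate outputs for all inputs, and let each input put weights on the list. The weights have three properties.

- They vary slowly with the likelihood of the candidate under the original algorithm. This preserves privacy.
- They decay polynomially along the list. This keeps the entropy small.
- They are capped. This makes all relevant sums concentrate, so that one list serves every input.

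**Theorem 1.2** (Informal; see Theorem 4.2). *An $(\varepsilon,\delta)$-private algorithm with $N$ possible inputs can be converted into a $((1+\gamma)\varepsilon,4\delta)$-private algorithm whose expected loss on each input differs by at most $\beta$. The new algorithm uses*
$$\log_2\log_2N+\log_2(1/\delta)+O(1/\gamma+\log(1/\beta))$$
*random bits in expectation. The term $\log_2(1/\delta)$ is absent when $\delta=0$.*

Thus a private learner that takes $n$ examples of $b$ bits each needs only $O(\log(nb/(\beta\delta)))$ random bits, with the same sample size (Corollary 4.3). For counting queries we obtain the optimal error under approximate privacy with $O(\log(d/\delta))$ bits, independently of $n$ (Corollary 4.4). The transformation is not computationally efficient.

#### 1.1.3 Lower Bounds on the Randomness of Private Algorithms

An output whose probability is well above $\delta/\varepsilon$ obeys the constraints of pure privacy. A volume argument shows that a mechanism cannot rely on such outputs if it beats the error of pure privacy. Two further arguments account for the other terms.

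**Theorem 1.3** (Informal; see Theorems 5.1–5.3). *On large datasets, an $(\varepsilon,\delta)$-private mechanism for $d$ counting queries with error at most $d/(50\varepsilon)$ uses $\Omega(\log(\varepsilon/\delta))$ bits, even in expectation. None of the terms $\log\log N$, $\log(1/\delta)$ and $1/\gamma$ can be removed from Theorem 1.2.*

For $2^{-d^{0.9}}\le\delta\le\varepsilon^2/d$, the number of bits needed is therefore $\Theta(\log(d/\delta))$ at every error from the optimal order up to $d/(50\varepsilon)$. It falls to $O(\log d)$ once the error is a large enough multiple of $d/\varepsilon$.

### 1.2 Further Related Work

The closest works are Canonne et al. (2025), who use the rounding schemes of Vander Woude et al. (2023), and Ghentiyala (2025), who uses a random shift. Both round the output of an additive-noise mechanism. Dixon et al. (2023) study the randomness needed for replicability. Hopkins and Moran (2025) relate the randomness needed for replicability and privacy to global stability, through reductions that increase the sample size.

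Rounding a sum to a randomly shifted grid, so that nearby sums receive the same answer, appears in the lazy leader algorithm of Kalai and Vempala (2005). It is also used in the replicable algorithms of Impagliazzo et al. (2022) and Ahmadi et al. (2024). We combine such a grid with the exponential mechanism (McSherry and Talwar, 2007). Our score is a distance, as in Hardt and Talwar (2010), Steinke and Ullman (2016) and Asi and Duchi (2020).

Our general construction builds on the Poisson functional representation of Li and El Gamal (2018), and especially on its private version by Liu et al. (2024), who select a point of a Poisson process using polynomially decaying weights. They assume unlimited shared randomness and aim to shorten a message; see also Feldman and Talwar (2021) and Shah et al. (2022). Their guarantee for pure privacy loses a factor greater than two in $\varepsilon$. We cap the weights and bound the entropy of the selection. The cap removes the factor of two, and lets us fix the process once and for all by a union bound in the style of Newman (1991).

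The volume argument in Theorem 5.1 is related to the Brunn–Minkowski bounds for rounding schemes of Vander Woude et al. (2023).

### 1.3 Further Directions & Open Questions

Our optimal mechanism for approximate privacy is not efficient. Can its error and randomness be attained in polynomial time?

For pure privacy with $\varepsilon\le1/\mathrm{poly}(d)$, an additive gap of $\log\log d$ remains between our upper bound and the lower bound of Canonne et al. For constant $\varepsilon$, we do not know whether $o(\log d)$ bits suffice.

Finally, Theorem 5.1 uses datasets of size exponential in $d$. This suffices to match upper bounds that hold for all $n$, but it would be interesting to prove it for polynomial $n$.

## 2 Model

Throughout, $\log$ is to base two, $H$ is Shannon entropy in bits, and $(a)_+=\max(a,0)$. Constants in $O(\cdot)$ are absolute.

**Differential Privacy.** Let $\mathcal D$ be a set of inputs with a symmetric neighbor relation. A mechanism assigns to each $x\in\mathcal D$ a distribution $P_x$ on a standard Borel space $\mathcal Y$. It is $(\varepsilon,\delta)$-private if
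$$P_x(A)\le e^\varepsilon P_{x'}(A)+\delta$$
for all neighbors $x,x'$ and all events $A$. When $\delta=0$ we call it $\varepsilon$-private. We write $P_xf$ for the expectation of $f$ under $P_x$.

**Counting Queries.** The input is a dataset of $n$ rows in $\{0,1\}^d$, and two datasets are neighbors if they differ in one row. Let $s\in\mathbb Z^d$ be the sum of the rows. A mechanism is $(\alpha,\beta)$-accurate if, on every dataset, its output $y$ satisfies $\|y-s\|_\infty\le\alpha$ with probability at least $1-\beta$. Our upper bounds use only that $\|s-s'\|_\infty\le1$ for neighbors. So they also hold when neighbors differ by adding or removing a row.

**Randomness Complexity.** A mechanism reads independent fair bits one at a time until it produces an output. It *uses $R$ bits* if the expected number read is at most $R$ on every input. When computation is unrestricted, this measure is determined by entropy.

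**Fact 2.1** (Knuth and Yao, 1976). *A distribution $Q$ on a countable set can be sampled exactly with at most $H(Q)+2$ fair bits in expectation. Every exact sampler reads at least $H(Q)$ bits in expectation.*

A sampler that halts almost surely has countably many possible outputs. So in lower bounds we may assume that all output distributions are discrete.

## 3 Pure Privacy for Counting Queries

Section 3.1 describes the mechanism and states its guarantees. Section 3.2 bounds its entropy in terms of the number of grid walls near the true answer. Section 3.3 completes the proof.

### 3.1 The Nearby Cell Mechanism

Fix $\varepsilon\in(0,1]$. Let $h=\lceil2/\varepsilon\rceil$ and $\lambda=h/(h+1)$, and let $W$ be the least power of two with $W\ge48d$. Then
$$1/\lambda\le e^{\varepsilon/2}\qquad\text{and}\qquad\lambda^h\le1/2.$$

> **Algorithm 1: Nearby Cell Mechanism**
>
> **Input:** counts $s\in\mathbb Z^d$ and an offset $u\in\{0,\dots,W-1\}^d$ chosen independently of the data.
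>
> 1. In each coordinate $j$, place *walls* at the points of $h(u_j+W\mathbb Z)$. They cut $\mathbb R^d$ into closed cubes of side $hW$, called *cells*.
> 2. For each cell $c$, let $E(c)$ be the $\ell_\infty$ distance from $s$ to $c$. This is a nonnegative integer.
> 3. Sample a cell from $Q(c)=\lambda^{E(c)}/Z$, where $Z=\sum_c\lambda^{E(c)}$, and output its center.

Some cell contains $s$, so $Z\ge1$. Lemma 3.3 shows that $Z$ is finite. The next example shows that the offset needs some independence across coordinates.

**Example 3.1.** Let $d\ge2$. Suppose all counts are equal, and all $u_j$ equal one uniformly random value. With constant probability, a corner of the grid lies within distance $hd/4$ of $s$. The $2^d$ cells at this corner each have weight at least $e^{-d/4}$, so $Z\ge2^{d/2}$. Every cell then has probability at most $2^{-d/2}$. The mechanism therefore uses $\Omega(d)$ bits.

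**Theorem 3.2** (Privacy, Accuracy and Randomness of Algorithm 1). *For every offset $u$, Algorithm 1 is $\varepsilon$-private. For every $\beta\in(0,1)$, it is $(\alpha,\beta)$-accurate with*
$$\alpha=O\!\left(\frac{d+\log(1/\beta)}{\varepsilon}\right).$$
*Given the counts, it runs in expected time $\mathrm{poly}(d,1/\varepsilon,\log n)$. Moreover:*

1. *With four-wise independent uniform coordinates $u_j$, it uses $4\log d+O(1)$ bits in total.*
2. *There is a table of $O(d\log(2d))$ offsets, depending only on $d$, such that with $u$ drawn uniformly from the table it uses $\log d+\log\log(2d)+O(1)$ bits in total.*

*In both cases, the expected number of bits read after drawing $u$ is $O(1)$.*

Privacy holds for each fixed $u$, so the offset may be published. Only $O(1)$ of the random bits, in expectation, need to be secret.

### 3.2 Counting Nearby Cells

Fix $s$. For an integer $t\ge1$, the number of walls in coordinate $j$ within distance $ht$ of $s_j$ is
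$$k_j(t)=\big|\{z\in u_j+W\mathbb Z:\ |z-s_j/h|\le t\}\big|.$$
Define
$$k(t)=\sum_{j=1}^dk_j(t),\qquad K=K(s,u)=\sup_{t\ge1}\big(k(t)-t/4\big)_+ .$$
Each $k_j(t)$ equals $\lfloor2t/W\rfloor$ or $\lfloor2t/W\rfloor+1$. In particular $k(t)\le d+t/24$, so $K\le d$ always.

**Lemma 3.3.** *For every $s$ and $u$, we have $H(Q)\le2K+6$. Also, for every real $t\ge0$,*
$$\sum_{c:\,E(c)\ge ht}\lambda^{E(c)}\le2^{d+3-t/2}. \tag{2}$$

*Proof.* A closed interval containing $k$ walls meets exactly $k+1$ of the closed intervals between consecutive walls. So for an integer $t\ge1$, the number of cells with $E(c)\le ht$ is
$$\prod_j(1+k_j(t))\le2^{k(t)}\le2^{K+t/4}.$$
Group the cells by the integer $t$ for which $h(t-1)\le E(c)<ht$. Since $\lambda^h\le1/2$,
$$\sum_c\lambda^{E(c)/2}\le\sum_{t\ge1}2^{K+t/4}\,2^{-(t-1)/2}=\frac{\sqrt2}{2^{1/4}-1}\,2^K\le2^{K+3}.$$
By Jensen's inequality and $Q(c)\le\lambda^{E(c)}$,
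$$H(Q)=2\,\mathbb E_{c\sim Q}\log Q(c)^{-1/2}\le2\log\sum_c\sqrt{Q(c)}\le2K+6.$$
Finally, if $E(c)\ge ht$ then $\lambda^{E(c)}\le2^{-t/2}\lambda^{E(c)/2}$. Summing over these cells and using $K\le d$ gives (2). ∎

**Lemma 3.4.** *Fix $s$, and let each $u_j$ be uniform on $\{0,\dots,W-1\}$. If the $u_j$ are four-wise independent, then $\mathbb EK=O(1)$. If they are fully independent, then $\mathbb E\,2^K\le16$.*

*Proof.* At most $2t+1\le3t$ integers lie within distance $t$ of $s_j/h$. Each belongs to $u_j+W\mathbb Z$ with probability $1/W$. Hence
$$\mathbb Ek(t)\le3td/W\le t/16.$$
Recall that each $k_j(t)$ is a nonnegative constant plus a Bernoulli variable.

Assume four-wise independence. Then $X=k(t)-\mathbb Ek(t)$ is a sum of four-wise independent centered Bernoulli variables, with total variance $v\le t/16$. Expanding the fourth power gives $\mathbb EX^4\le v+3v^2\le t^2$. Since $(X-a)_+\le X^4/a^3$ for $a>0$,
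$$\mathbb E\big(k(t)-t/8\big)_+\le\mathbb E(X-t/16)_+\le16^3/t.$$
For any integer $t'\ge1$, let $t$ be the power of two with $t/2<t'\le t$. Then $k(t')-t'/4\le k(t)-t/8$. Therefore
$$\mathbb EK\le\sum_{t\in\{1,2,4,\dots\}}16^3/t=O(1).$$

Now assume full independence. If $k_j(t)=a+\mathrm{Bernoulli}(p)$, then $\mathbb E\,2^{k_j(t)}=2^a(1+p)\le e^{a+p}$. So $\mathbb E\,2^{k(t)}\le e^{t/16}\le2^{t/8}$, and
$$\mathbb E\,2^K\le1+\sum_{t\ge1}2^{-t/4}\,\mathbb E\,2^{k(t)}\le1+\sum_{t\ge1}2^{-t/8}\le16. \qquad∎$$

We also need an efficient version of Fact 2.1 for the distribution $Q$.

**Lemma 3.5.** *Given $s$ and $u$, one can sample exactly from $Q$ with at most $H(Q)+5$ bits in expectation, in expected time $\mathrm{poly}(d,1/\varepsilon,\log n)$.*

The proof is in Appendix B.

### 3.3 Proof of Theorem 3.2

*Privacy.* Fix $u$. Passing to a neighboring dataset changes each $E(c)$ by at most one. So each weight, and hence $Z$, changes by a factor of at most $1/\lambda\le e^{\varepsilon/2}$. Each probability changes by a factor of at most $e^\varepsilon$.

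*Accuracy.* The center of $c$ is within distance $E(c)+hW/2$ of $s$. By (2) and $Z\ge1$, with probability at least $1-\beta$ we have $E(c)\le2h(d+3+\log(1/\beta))$. Now use $h\le3/\varepsilon$ and $W<96d$.

*Time and randomness.* The running time follows from Lemma 3.5. By Lemmas 3.3 and 3.5, the expected number of bits read for a given $u$ is at most $2K(s,u)+11$.

For part 1, evaluate a uniformly random polynomial of degree at most three over $\mathbb F_W$ at $d$ distinct points, and identify $\mathbb F_W$ with $\{0,\dots,W-1\}$. This gives four-wise independent uniform coordinates from $4\log W=4\log d+O(1)$ bits. Lemma 3.4 bounds the remaining cost by $O(1)$.

For part 2, let $J$ be the least power of two with $J\ge2d\log(2W)$. Draw $J$ independent uniform offsets $u^1,\dots,u^J$. For fixed $s$, Lemma 3.4 and Markov's inequality give
$$\Pr\Big[\sum_{i=1}^JK(s,u^i)\ge5J\Big]\le16^J\,2^{-5J}=2^{-J}.$$
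The function $K(s,\cdot)$ depends only on the residues $\lfloor s_j/h\rfloor\bmod W$ and on which of the numbers $s_j/h$ are integers. So there are at most $(2W)^d$ such functions, over all $s$ and $h$. With probability at least $1-(2W)^{-d}$, the average of $K(s,\cdot)$ over the table is therefore below $5$ for all of them. Fix such a table. Drawing an entry costs $\log J=\log d+\log\log(2d)+O(1)$ bits, and the remaining expected cost is at most $21$. ∎

**Corollary 3.6.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $m\in\{1,\dots,d\}$. There is an $(\varepsilon,\delta)$-private mechanism for $d$ counting queries that runs in expected polynomial time and uses $O(m+\log d)$ bits. It is $(\alpha,\beta)$-accurate with*
$$\alpha=O\!\left(\Big(\frac dm+\log\frac m\beta\Big)\frac{\sqrt{m\log(1/\delta)}}{\varepsilon}\right).$$

*Proof.* Split the coordinates into $m$ groups of size $\lceil d/m\rceil$, padding with zeros. Run Algorithm 1 on each group with parameter $\varepsilon_0=\varepsilon/\sqrt{8m\ln(1/\delta)}$. Use the same four-wise independent offset for all groups, and fresh bits for each choice of cell.

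Given the offset, the runs are independent and $\varepsilon_0$-private. By Fact A.2, their composition is $(\varepsilon/2+2m\varepsilon_0^2,\delta)$-private, and $2m\varepsilon_0^2\le\varepsilon/2$. Accuracy follows from a union bound over the groups. The number of bits follows from linearity of expectation. ∎

## 4 A General Framework for Privacy with Few Random Bits

We now start from an arbitrary private mechanism. Section 4.1 gives the transformation. Sections 4.2 and 4.3 apply it to learning and to counting queries.

### 4.1 Reweighting a Fixed List of Outputs

Let $P$ be an $(\varepsilon,\delta)$-private mechanism on a finite set $\mathcal D$ with $|\mathcal D|\ge2$. Let $\mathcal F$ be a finite family of measurable *tests* $f:\mathcal Y\to[0,1]$, whose expectations we want to preserve. For example, to preserve a loss $\ell(x,y)\in[0,1]$, take $\mathcal F=\{\ell(x,\cdot):x\in\mathcal D\}$.

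Fix $\gamma,\beta\in(0,1]$ and define
$$N=|\mathcal D|+|\mathcal F|,\qquad
\tau=\begin{cases}\min(\beta^2,\delta)&\text{if }\delta>0,\\ \beta^2&\text{if }\delta=0.\end{cases} \tag{3}$$
The parameters of the construction are
$$L=\ln(8N^2),\qquad\theta=\frac{\gamma^2\tau}{10^4L},\qquad g=\frac\gamma2,\qquad\varepsilon_1=(1+g)\varepsilon.$$
The weights come from the function
$$\phi(s)=\theta\,(1+\theta s/g)^{-(1+g)},\qquad s\ge0.$$
It is decreasing, is bounded by $\theta$, and has integral one. It also satisfies
$$\phi(s/c)\le c^{1+g}\phi(s)\qquad\text{for all }c\ge1. \tag{4}$$

Let $\mu$ be the average of the distributions $P_x$ over all $x\in\mathcal D$, and let $p_x=dP_x/d\mu$. Let $\nu$ be the product of $\mu$ with Lebesgue measure on $(0,\infty)$. Define
$$w_x(y,t)=\phi\big(t/p_x(y)\big),$$
with the convention $\phi(t/0)=0$.

> **Algorithm 2: Reweighting a Fixed List**
>
> **Preprocessing (done once, without the input):** fix a realization $\{(y_i,t_i)\}_{i\ge1}$ of the Poisson process with intensity $\nu$ that satisfies conditions (a)–(e) in the proof of Theorem 4.2.
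>
> **Input:** $x\in\mathcal D$.
>
> 1. Let $Z_x=\sum_iw_x(y_i,t_i)$.
> 2. Using Fact 2.1, sample an index $i$ with probability $w_x(y_i,t_i)/Z_x$.
> 3. Output $y_i$.

The Poisson process serves only to prove that a good list exists. The list is a fixed, public part of the new mechanism. We first compute the expectations of the sums that matter.

**Lemma 4.1.** *For all $x\in\mathcal D$, all measurable $f:\mathcal Y\to[0,1]$ and all neighbors $x'$ of $x$,*
$$\int fw_x\,d\nu=P_xf,\qquad
\int w_x\ln\frac\theta{w_x}\,d\nu=1+\frac1g,\qquad
\int\big(w_x-e^{\varepsilon_1}w_{x'}\big)_+d\nu\le\delta.$$

*Proof.* Let $\Phi\ge0$ be measurable with $\Phi(0)=0$. Substituting $t=p_x(y)s$ gives
$$\int f\,\Phi(w_x)\,d\nu=P_xf\cdot\int_0^\infty\Phi(\phi(s))\,ds.$$
Taking $\Phi(w)=w$ proves the first identity.

If $s$ has density $\phi$, then $\ln(1+\theta s/g)$ is exponentially distributed with mean $1/g$. So $\int\phi\ln(\theta/\phi)=(1+g)/g$, which proves the second identity.

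For the last claim, fix $y$ and write $p=p_x(y)$ and $p'=p_{x'}(y)$. By (4), $e^{\varepsilon_1}\phi(t/p')\ge\phi(t/(e^\varepsilon p'))$. The function $\phi(t/p)$ is nondecreasing in $p$ for each $t$, and its integral over $t$ is $p$. Hence
$$\int_0^\infty\big(\phi(t/p)-e^{\varepsilon_1}\phi(t/p')\big)_+dt
\le\int_0^\infty\big(\phi(t/p)-\phi(t/(e^\varepsilon p'))\big)_+dt=(p-e^\varepsilon p')_+.$$
The integral of the right side against $\mu$ is $P_x(A)-e^\varepsilon P_{x'}(A)$, where $A=\{p_x>e^\varepsilon p_{x'}\}$. This is at most $\delta$. ∎

**Theorem 4.2** (Privacy, Utility and Randomness of Algorithm 2). *Let $P$, $\mathcal F$, $\gamma$, $\beta$, $N$ and $\tau$ be as above. For each $x$, let $A_x$ be an event with $P_x(A_x)=1$. There is a mechanism $Q$ such that:*

1. *$Q$ is $((1+\gamma)\varepsilon,4\delta)$-private.*
2. *$|Q_xf-P_xf|\le\beta$ and $Q_x(A_x)=1$ for all $x\in\mathcal D$ and $f\in\mathcal F$.*
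3. *$Q$ uses $\log\log N+\log(1/\tau)+O(1/\gamma)$ bits.*

*Proof.* For a function $F$ on $\mathcal Y\times(0,\infty)$, write $S(F)=\sum_iF(y_i,t_i)$. Let $\eta=\gamma\beta/50$ and $\kappa=e^{\varepsilon_1}-1$. By the choice of $\theta$,
$$\sqrt{2\theta L}+\theta L\le\eta.$$

For neighbors $x,x'$, let $\Delta_{x,x'}=(w_x-e^{\varepsilon_1}w_{x'})_+$. Let $G_{x,x'}$ be the difference $w_{x'}-w_x$, clipped to the interval $[-\kappa w_x,\kappa w_x]$. Pointwise,
$$w_{x'}-w_x-\Delta_{x',x}\ \le\ G_{x,x'}\ \le\ w_{x'}-w_x+\Delta_{x,x'}. \tag{5}$$
Indeed, clipping from above removes exactly $\Delta_{x',x}$. Clipping from below adds $((1-\kappa)w_x-w_{x'})_+$, which is at most $\Delta_{x,x'}$ because $1-\kappa\le e^{-\varepsilon_1}$. By (5) and Lemma 4.1, $\int G_{x,x'}\,d\nu\le\delta$.

*Choice of the list.* We require the following for all inputs $x$ and all neighbors $x'$ of $x$:

- **(a)** $|S(fw_x)-P_xf|\le\eta$ for all $f\in\mathcal F\cup\{1\}$. In particular, $|Z_x-1|\le\eta\le0.02$.
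- **(b)** $S(\Delta_{x,x'})\le1.1\delta$.
- **(c)** $S(G_{x,x'})\le\delta+\kappa\eta$.
- **(d)** $S(w_x\ln(\theta/w_x))\le6/\gamma$.
- **(e)** $y_i\in A_x$ whenever $w_x(y_i,t_i)>0$.

Condition (e) holds almost surely, because $\{y\notin A_x:p_x(y)>0\}$ is $\mu$-null. If $\delta=0$, then (b) holds almost surely by Lemma 4.1. In the remaining cases we apply Bernstein's inequality (Fact A.1) with the following values.

| Function $F$ | $\int F\,d\nu$ | Bound on $\lvert F\rvert$ | Bound on $\int F^2d\nu$ | Deviation at most |
|---|---|---|---|---|
| $\pm fw_x$ | $\pm P_xf$ | $\theta$ | $\theta$ | $\eta$ |
| $\Delta_{x,x'}$, for $\delta>0$ | $\le\delta$ | $\theta$ | $\theta\delta$ | $0.1\delta$ |
| $G_{x,x'}$ | $\le\delta$ | $\kappa\theta$ | $\kappa^2\theta$ | $\kappa\eta$ |
| $w_x\ln(\theta/w_x)$ | $\le3/\gamma$ | $\theta$ | $3\theta/\gamma$ | $3/\gamma$ |

The second row uses $\theta L\le\delta/10^4$. There are at most $3N+2N^2\le4N^2$ one-sided inequalities, and each fails with probability at most $e^{-L}=1/(8N^2)$. So a list satisfying (a)–(e) exists. Let $Q$ be Algorithm 2 with this list.

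*Privacy analysis.* We first claim that for neighbors $x,x'$,
$$Z_{x'}-Z_x\le4\varepsilon\eta+2.1\delta.$$
If $\varepsilon>1$, this follows from (a). If $\varepsilon\le1$, then $\kappa\le e^{1.5\varepsilon}-1\le4\varepsilon$, and the claim follows from (b), (c) and the left inequality in (5). Since $Z_x\ge0.98$, we get
$$Z_{x'}/Z_x\le1+\gamma\varepsilon/10+2.2\delta.$$

Let $A$ be an event. Summing $w_x\le e^{\varepsilon_1}w_{x'}+\Delta_{x,x'}$ over the points with $y_i\in A$ and using (b) gives
$$Q_x(A)\le e^{\varepsilon_1}Q_{x'}(A)\,\frac{Z_{x'}}{Z_x}+1.2\delta.$$
If $e^{\varepsilon_1}Q_{x'}(A)\ge1$, the privacy inequality is trivial. Otherwise the last two displays give
$$Q_x(A)\le e^{\varepsilon_1}(1+\gamma\varepsilon/10)\,Q_{x'}(A)+3.4\delta\le e^{(1+\gamma)\varepsilon}Q_{x'}(A)+4\delta.$$

*Utility analysis.* We have $Q_xf=S(fw_x)/Z_x$. So (a) gives $|Q_xf-P_xf|\le2\eta/0.98\le\beta$. Condition (e) gives $Q_x(A_x)=1$.

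*Randomness analysis.* By (a) and (d), the entropy of the sampled index, in nats, is
$$\ln\frac{Z_x}\theta+\frac1{Z_x}\,S\Big(w_x\ln\frac\theta{w_x}\Big)\le\ln\frac1\theta+\frac7\gamma.$$
Also $\log(1/\theta)=\log\log N+\log(1/\tau)+2\log(1/\gamma)+O(1)$. Fact 2.1 completes the proof. ∎

### 4.2 Application of Algorithm 2 to Private Learning

Let $\mathcal Z=\{0,1\}^b$ be the space of labeled examples. Let $\ell(y,z)\in[0,1]$ be the loss of a model $y$ on an example $z$. The risk of $y$ under a distribution on $\mathcal Z$ is its expected loss. Two training sets are neighbors if they differ in one example.

**Corollary 4.3.** *Let $P$ be an $(\varepsilon,\delta)$-private learner that takes $n$ examples. Let $\gamma,\beta\in(0,1]$, and let $\tau$ be as in (3). There is a $((1+\gamma)\varepsilon,4\delta)$-private learner $Q$ that takes $n$ examples and uses*
$$\log(nb)+\log(1/\tau)+O(1/\gamma)$$
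*bits. For every training set and every distribution on $\mathcal Z$, the expected risks of the outputs of $P$ and $Q$ differ by at most $\beta$.*

*Proof.* Apply Theorem 4.2 with $\mathcal D=\mathcal Z^n$ and $\mathcal F=\{\ell(\cdot,z):z\in\mathcal Z\}$, so that $N\le2^{nb+1}$. The expected loss on each fixed $z$ changes by at most $\beta$. Average over $z$. ∎

The corollary applies, for example, to private stochastic gradient descent. The bound does not depend on the number of parameters, or on the number of adaptively chosen gradient queries.

### 4.3 Application of Algorithm 2 to Counting Queries

Applying Theorem 4.2 directly to datasets gives a bound that grows with $n$. We avoid this by reducing the counts modulo an integer slightly larger than twice the error.

**Corollary 4.4.** *Let $d$ be larger than an absolute constant, $\varepsilon\in(0,1]$ and $2^{-d^{0.9}}\le\delta\le1/2$. There is an $(\varepsilon,\delta)$-private mechanism for $d$ counting queries whose error is $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ with probability one. For every $n$, it uses*
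$$\log(d/\delta)+\log\log(d/\varepsilon)+O(1)$$
*bits.*

*Proof.* Let $\xi$ be the noise vector of Fact A.3 for the parameters $(\varepsilon/2,\delta/4)$. It satisfies $\|\xi\|_\infty\le\alpha$, where $\alpha=O(\sqrt{d\log(1/\delta)}/\varepsilon)$. Let $q=\lceil2\alpha\rceil+2$.

Take $\mathcal D=(\mathbb Z/q\mathbb Z)^d$. Call two elements neighbors if they have representatives at $\ell_\infty$ distance at most one. Let $P_x$ be the law of $x+\xi$ in the torus $(\mathbb R/q\mathbb Z)^d$. By post-processing, $P$ is $(\varepsilon/2,\delta/4)$-private. Let $A_x$ be the set of points of the torus within distance $\alpha$ of $x$.

Apply Theorem 4.2 with $\gamma=\beta=1$ and no tests. We obtain an $(\varepsilon,\delta)$-private mechanism $Q$ with $Q_x(A_x)=1$. It uses $\log(d\log q)+\log(1/\delta)+O(1)$ bits, and $q=O(d/\varepsilon)$.

Given counts $s$, draw $y\sim Q_{s\bmod q}$. Output the unique representative of $y$ in $\mathbb R^d$ within distance $\alpha$ of $s$. This last step depends on $s$, so we must check privacy again.

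Let $\|s-s'\|_\infty\le1$, and let $x,x'$ be the residues of $s,s'$. Suppose $y$ has positive probability under both $Q_x$ and $Q_{x'}$. Its two representatives are at distance at most $2\alpha+1<q$, so they are equal. Hence the output distributions $\widetilde Q_s,\widetilde Q_{s'}$ satisfy
$$\sum_z\big(\widetilde Q_s(z)-e^\varepsilon\widetilde Q_{s'}(z)\big)_+=\sum_y\big(Q_x(y)-e^\varepsilon Q_{x'}(y)\big)_+\le\delta. \qquad∎$$

## 5 Lower Bounds on Randomness

We treat the terms $\log(1/\delta)$, $1/\gamma$ and $\log\log N$ in turn. The first bound holds for counting queries. It covers all mechanisms, including those that depend on more than the counts.

**Theorem 5.1.** *Let $\varepsilon\in(0,1]$, $0<\delta\le\varepsilon/6$ and $n\ge4^{d+1}/\varepsilon$. Suppose an $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate mechanism for $d$ counting queries on $n$ rows uses $R$ bits. Then*
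$$R\ge\Big(1-\beta-10\cdot2^{-d/(4\alpha\varepsilon+1)}\Big)\log\frac\varepsilon{6\delta}.$$
*In particular, if $d\ge50$ and $\alpha\le d/(50\varepsilon)$, then $R\ge(0.99-\beta)\log(\varepsilon/(6\delta))$.*

*Proof.* Let $V=\{0,1\}^d$, $r=\lfloor1/\varepsilon\rfloor$ and $M=2^{d+1}r$. Define
$$\mathcal B=\{0,\dots,M-1\}^V,\qquad\mathcal B^+=\{0,\dots,M+r-1\}^V.$$
Then $|\mathcal B^+|/|\mathcal B|=(1+r/M)^{2^d}\le2$.

For $a\in\mathcal B^+$, form a dataset with one block of $M+r$ rows for each $v\in V$. The first $a_v$ rows of the block equal $v$, and the others are zero. Pad the dataset with zero rows to length $n$. Its counts are $s(a)=\sum_va_vv$. Let $Q_a$ be the output distribution on this dataset.

Call $y$ *heavy for* $a\in\mathcal B$ if $Q_a(y)\ge6\delta/\varepsilon$ and $\|y-s(a)\|_\infty\le\alpha$. Let $a^v\in\mathcal B^+$ be obtained from $a$ by increasing $a_v$ by $r$. This changes at most $r$ rows. If $y$ is heavy for $a$, then $r$ applications of privacy give
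$$Q_{a^v}(y)\ge e^{-r\varepsilon}Q_a(y)-r\delta\ge\Big(\frac1e-\frac16\Big)Q_a(y)\ge\frac{Q_a(y)}5. \tag{6}$$

Fix $y$. For $z\in\mathbb Z^d$, let $F(z)$ be the sum of $Q_a(y)$ over those $a\in\mathcal B$ with $s(a)=z$ for which $y$ is heavy. For each $v$, the map $a\mapsto a^v$ is injective and adds $rv$ to the counts. So (6) implies
$$\sum_{a\in\mathcal B^+:\ s(a)=z}Q_a(y)\ \ge\ \frac15\max_{v\in V}F(z-rv). \tag{7}$$

Let $m=\lfloor2\alpha/r\rfloor+1\le4\alpha\varepsilon+1$. We claim that
$$\sum_z\max_{v\in V}F(z-rv)\ge2^{d/m}\sum_zF(z). \tag{8}$$
For $t>0$, the level set $S=\{F>t\}$ lies in a cube of side $2\alpha$. The corresponding level set of the maximum is $S+r\{0,1\}^d$. Build it from $S$ by adding $\{0,re_j\}$ for $j=1,\dots,d$ in turn.

Before step $j$, each progression $z+r\mathbb Ze_j$ meets the current set in at most $m$ points, because coordinate $j$ has not yet been enlarged. Each progression that meets the set gains at least one point. So each step multiplies the size by at least $1+1/m\ge2^{1/m}$. Integrating over $t$ proves (8).

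Sum (7) over $z$, apply (8), and then sum over $y$. This gives
$$2|\mathcal B|\ge|\mathcal B^+|\ge\frac{2^{d/m}}5\sum_{a\in\mathcal B}Q_a(\{y:y\text{ is heavy for }a\}).$$
So for some $a$, the heavy outputs have total probability at most $10\cdot2^{-d/m}$. The inaccurate outputs have total probability at most $\beta$. Every other output has probability below $6\delta/\varepsilon$. This gives the claimed lower bound on $H(Q_a)$, and Fact 2.1 completes the proof. ∎

**Remark.** If $\delta\le\varepsilon^2/d$, then $\log(\varepsilon/\delta)\ge\frac12\log(d/\delta)$ and $\log\log(d/\varepsilon)\le\log\log(1/\delta)$. So for $\beta\le1/2$, Theorem 5.1 and Corollary 4.4 match up to a constant factor. Since the corollary applies Theorem 4.2 with $\log\log N=\log d+\log\log(d/\varepsilon)+O(1)$, the dependence on $\delta$ in that theorem is also necessary.

Next we show that keeping $\varepsilon$ within a factor $1+\gamma$ can cost $\Omega(1/\gamma)$ bits. Consider randomized response on $x\in\{0,1\}^n$, which flips each bit independently with probability $p=1/(1+e)$. It is $1$-private with respect to changing one bit, and its expected Hamming error is $pn$.

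**Theorem 5.2.** *Let $0<\gamma\le0.1$ and $n\ge\gamma^{-2}$. Let $Q$ be a $(1+\gamma)$-private mechanism from $\{0,1\}^n$ to $\{0,1\}^n$ whose expected Hamming error is at most $(p+\gamma)n$ on every input. If $Q$ uses $R$ bits, then $R\ge1/(108\gamma)-1$.*

In Theorem 4.2, take $n=\lceil\gamma^{-2}\rceil$, $\beta=\gamma$, and the normalized Hamming errors as tests. The other terms of the bound are then $O(\log(1/\gamma))$, so the term $O(1/\gamma)$ is tight.

*Proof.* Let $a=1+\gamma$ and $p'=1/(1+e^a)$, so that $p'\ge p-\gamma/4$. Draw $X$ uniformly and $Y\sim Q_X$. Let $k=\mathrm{dist}(X,Y)$ be their Hamming distance, and let $q=Q_X(Y)$. Put $\bar H=\mathbb E\ln(1/q)$. By Fact 2.1, $\bar H\le R$.

We first show that $k$ is close to $p'n$. By privacy, conditioned on $Y$ and on all other bits of $X$, each bit of $X$ disagrees with $Y$ with probability at least $p'$. So $k$ stochastically dominates $\mathrm{Binomial}(n,p')$, and $\mathbb E(p'n-k)_+\le\sqrt n/2\le\gamma n/2$. Together with accuracy, this gives
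$$\mathbb E(k-p'n)_+=\mathbb E(k-p'n)+\mathbb E(p'n-k)_+\le1.75\gamma n. \tag{9}$$

Let $B=4\bar H+3$ and $\omega(t)=\min(1+\ln(1/t),B)$. The function $\Psi(t)=t\,\omega(t)$, with $\Psi(0)=0$, is nondecreasing on $[0,1]$. So privacy gives
$$\Psi(Q_{x'}(y))\ge\Psi(e^{-a}Q_x(y))$$
for all neighbors $x,x'$. Sum this inequality over all $y$ and all neighbors $x,x'$ such that $x'$ is farther from $y$ than $x$ is. For fixed $y$, each $x'$ occurs $\mathrm{dist}(x',y)$ times, and each $x$ occurs $n-\mathrm{dist}(x,y)$ times. Dividing by $2^n$ gives
$$\mathbb E[k\,\omega(q)]\ge e^{-a}\,\mathbb E\big[(n-k)\,\omega(e^{-a}q)\big]. \tag{10}$$

Let $\mathcal E$ be the event $\ln(1/q)\le4\bar H$. By Markov's inequality, $\Pr[\mathcal E]\ge3/4$. We always have $\omega(e^{-a}q)\ge\omega(q)$, and on $\mathcal E$ we have $\omega(e^{-a}q)=\omega(q)+a$. Also $k-e^{-a}(n-k)=(1+e^{-a})(k-p'n)$. So (10) and (9) give
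$$ae^{-a}\,\mathbb E[(n-k)\mathbf 1_{\mathcal E}]\le(1+e^{-a})\,\mathbb E[\omega(q)(k-p'n)]\le3B\gamma n.$$
On the left, $ae^{-a}\ge1/3$ and $\mathbb E[(n-k)\mathbf 1_{\mathcal E}]\ge(3/4-p-\gamma)n\ge n/3$. Hence $B\ge1/(27\gamma)$, which proves the theorem. ∎

Finally, the coefficient of $\log\log N$ in Theorem 4.2 cannot be replaced by a constant smaller than one.

**Theorem 5.3.** *Let $m\ge1$ be an integer, $\beta\in(0,1/2)$ and $M=\lceil m/\beta\rceil$. Let the input be a single record $x\subseteq\{1,\dots,M\}$ with $|x|\le m$, so that all inputs are neighbors. An output $y\in\{1,\dots,M\}$ has loss $\mathbf 1[y\in x]$. There is a $0$-private mechanism with expected loss at most $\beta$ on every input. If an $(\varepsilon,\delta)$-private mechanism has expected loss at most $2\beta$ on every input and uses $R$ bits, then*
$$R\ge(1-2e^\varepsilon\beta-\delta)\log m.$$

Here $N\le2^{M+1}$, so $\log m\ge\log\log N-O(\log(1/\beta))$.

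*Proof.* A uniformly random output gives the first claim. For the second, let $Q$ be the mechanism, and let $x$ consist of the $m$ most likely outputs under $Q_\emptyset$. Privacy gives
$$Q_\emptyset(x)\le e^\varepsilon Q_x(x)+\delta\le2e^\varepsilon\beta+\delta.$$
Every output outside $x$ has probability at most $1/m$ under $Q_\emptyset$. So $H(Q_\emptyset)\ge(1-2e^\varepsilon\beta-\delta)\log m$, and Fact 2.1 applies. ∎

## A Some Standard Results

**Fact A.1** (Bernstein's inequality for Poisson processes). *Let $S(F)$ be the sum of a $\nu$-integrable function $F$ over a Poisson process with $\sigma$-finite intensity $\nu$. Suppose $|F|\le b$ and $\int F^2d\nu\le v$. Then for every $L>0$,*
$$\Pr\Big[S(F)>\int F\,d\nu+\sqrt{2vL}+bL\Big]\le e^{-L}.$$

This is the usual Chernoff argument applied to Campbell's formula. For $0<z<3/b$, that formula gives
$$\ln\mathbb E\,e^{z(S(F)-\int F\,d\nu)}=\int(e^{zF}-1-zF)\,d\nu\le\frac{z^2v}{2(1-zb/3)}.$$

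**Fact A.2** (Advanced composition; Dwork et al., 2010). *For every $\delta\in(0,1)$, the composition of $m$ independent $\varepsilon_0$-private mechanisms is $(\varepsilon',\delta)$-private, where*
$$\varepsilon'=\varepsilon_0\sqrt{2m\ln(1/\delta)}+m\varepsilon_0(e^{\varepsilon_0}-1).$$

**Fact A.3** (Bounded noise; Dagan and Kur, 2022). *There are absolute constants $C,d_0$ such that the following holds for $d\ge d_0$, $\varepsilon\in(0,1]$ and $2^{-d^{0.95}}\le\delta\le1/2$. There is a random vector $\xi\in\mathbb R^d$ with $\|\xi\|_\infty\le C\sqrt{d\log(1/\delta)}/\varepsilon$ almost surely, such that $s\mapsto s+\xi$ is $(\varepsilon,\delta)$-private for the neighbor relation $\|s-s'\|_\infty\le1$.*

Dagan and Kur prove this for a wider range of $\delta$ than we need.

## B Missing Proofs

### B.1 Proof of Lemma 3.5

We use a finite-precision form of the interval algorithm of Han and Hoshi (1997). Order the cells by increasing $E(c)$, breaking ties lexicographically. In this order, assign them consecutive half-open intervals of lengths $\lambda^{E(c)}$. These intervals partition $[0,Z)$ and have rational endpoints.

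View the random bits as the binary expansion of a uniform $U\in[0,1)$. The cell whose interval contains $UZ$ has distribution $Q$. We find this cell while reading few bits.

*The sampler.* After $b$ bits we know a dyadic number $U_b<1$ with $U\in[U_b,U_b+2^{-b}]$. Let $Z_b$ be the total weight of the cells with $E(c)<2h(d+3+b)$. By (2), $Z_b\le Z\le Z_b+2^{-b}$. Hence $UZ$ lies in
$$I_b=\big[\,U_bZ_b,\ (U_b+2^{-b})(Z_b+2^{-b})\,\big].$$
The length of $I_b$ is at most $2^{-b}(Z+1)\le2^{1-b}Z$. In round $b$, find the cell whose interval contains the left endpoint of $I_b$. If that interval contains all of $I_b$, output the cell. Otherwise read another bit.

*Number of bits.* Let $B$ be the number of bits read. Condition on $UZ$ lying in the interval of $c$, which has length $Q(c)Z$. The sampler continues past round $b$ only if $UZ$ is within $2^{1-b}Z$ of an endpoint of this interval. So
$$\Pr[B>b\mid c]\le2^{2-b}/Q(c). \tag{11}$$
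Bound the terms with $b<\lceil\log(1/Q(c))\rceil+2$ by one, and the rest by (11). Summing over $b\ge0$ gives $\mathbb E[B\mid c]\le\log(1/Q(c))+5$. Hence $\mathbb EB\le H(Q)+5$.

*Running time.* For an integer $r\ge0$, the cells with $E(c)\le r$ form a product set. So they can be counted in polynomial time, even with some of their coordinates fixed. The number of cells with $E(c)=r$ is a difference of two such counts.

Since $U_bZ_b<Z_b$, round $b$ involves only the values $r<2h(d+3+b)$. We scan these values to compute $Z_b$ and the distance $r$ of the desired cell. A division gives its rank among the cells at that distance. We then recover the cell one coordinate at a time by counting. All arithmetic is exact, on rationals of polynomial length. So round $b$ takes time $\mathrm{poly}(d,h,b,\log n)$.

Finally, (2) gives $Z\le2^{d+3}$, so $\log(1/Q(c))\le d+3+2E(c)/h$. By (2) and (11), $B$ has an exponentially decaying tail beyond $O(d)$. Every fixed moment of $B$ is therefore polynomial in $d$, and the expected running time is $\mathrm{poly}(d,1/\varepsilon,\log n)$. ∎
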